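\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathbb T}
\newcommand{\supp}{\operatorname{supp}}
\begin{document}

\title{\LARGE Sparse Identification by $L_1$ Regularization without Dither:\\
The Least Controller Order Is Slightly Superlinear in the Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear time-invariant controller of low order, run without dither, makes the
regressors of an ARX system linearly dependent. We ask how large the order must be
for $L_1$-regularized least squares to identify every plant with $d$ nonzero
coefficients, located at arbitrary lags. First, we prove that order
$d(\log d)^{1/5}$ is insufficient for large $d$, whatever the controller and
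whatever the prior weights in the penalty. An adaptive reweighting step does not
repair the failure. Second, we prove that order $O(d\log d\,(\log\log d)^5)$
suffices for almost sure set and parameter convergence. This bound does not involve
the order of the plant, and the controller can be a small perturbation of any given
one. Third, we show that exhaustive search needs order exactly $d$. Thus $L_1$
regularization costs an unbounded, polylogarithmic factor in the order of the
controller.
\end{abstract}

\section{Introduction}

Data for identification often have to be collected while a controller is running.
Zhao, Yin and Bai \cite{ZYB} showed that an adaptively weighted $L_1$ criterion
finds the zero coefficients of a stochastic system from finitely many such data.
Their hypothesis concerns the extreme eigenvalues of the information matrix after
$N$ observations:
\begin{equation}\label{zyb}
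\frac{\lambda_{\max}(N)}{\lambda_{\min}(N)}
\sqrt{\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}}\longrightarrow0 .
\end{equation}
The result has been extended to sensor networks \cite{GL} and the hypothesis has been
weakened \cite{WZ}, but the least eigenvalue must still diverge. In the closed-loop
application of \cite{ZYB} this is arranged by adding a dither to the input.

The PID controller is among the feedback laws named in \cite{ZYB}. If a controller
of order $m$ runs without dither and the model contains $p>m$ lags of each signal,
then the control law is itself a linear relation among the regressors, and
$\lambda_{\min}(N)=0$. Classical theory \cite{GBBM} accordingly requires $m\ge p$.
That theory treats all parameter vectors alike. In a sparse model $p$ is a generous
bound on the lags, and only $d\ll p$ coefficients are present. We therefore ask:
\emph{what order must a time-invariant controller have for $L_1$ regularization to
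identify all plants with $d$ nonzero coefficients, without dither?}

Compressed sensing suggests an answer. The parameter changes that leave the data
unchanged form a subspace which, over a few multiples of $m$ lags, has about half
the ambient dimension. For a typical subspace of that size, $L_1$ minimization
tolerates a number of nonzero entries proportional to the dimension \cite{FR}. One
would thus expect a well chosen controller of order $O(d)$ to suffice. We show that
no such controller exists. The obstruction is the invariance of the subspace under
time shifts.

The paper makes three contributions. First, under every controller of order $m$ and
for all prior weights, adding $m/(\log m)^c$ small coefficients to a stabilized
plant can make the estimates inconsistent. Here $c$ is any number below
$\log_2(\pi/e)=0.2088\ldots$ (Theorem~\ref{T1}). Second, a filter of small gain and
of order $O(d\log d\,(\log\log d)^5)$, inserted in any controller, gives set and
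parameter convergence for all $p$ at once (Theorem~\ref{T2}). Third, order $d$ is
necessary and sufficient for identifiability (Proposition~\ref{P1}), so the loss in
Theorem~\ref{T1} is due to the penalty. We do not determine the exact power of
$\log d$.

The closest earlier work concerns random convolutions, which occur in open-loop
identification \cite{San}. Romberg \cite{Rom} used filters with random phases. The
bounds in \cite{KMR,MRW} give numbers of samples that suffice for a random
generator, and they grow with the ambient dimension. They do not restrict what the
best generator can do. Our upper bound uses an inequality of Gu\'edon, Mendelson,
Pajor and Tomczak-Jaegermann \cite{GMPT}, with their choice of norm. Our lower bound
starts from an idea of Bourgain, presented in the appendix of \cite{GMPT}: a dense
set of Walsh functions contains a coset of a large subgroup, and the sum over the
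coset is concentrated. Dense subsets of the circle need not contain such cosets. In
addition, we have to treat an arbitrary rational function in place of a set, and
arbitrary weights. To our knowledge, no superlinear lower bound valid for every
controller has been given before.

Section II describes the problem and the algorithm. Section III proves the two
theorems and compares them with existing conditions. Section IV applies them to the
least order of a stable controller. Section V gives an example, and Section VI
concludes.

\emph{Notation.} A polynomial is identified with its sequence of coefficients, and
$\|\cdot\|_r$ is the $\ell_r$ norm of that sequence for $r<\infty$. The number of
nonzero entries is $\|\cdot\|_0$, and $\|\cdot\|=\|\cdot\|_2$. For a transfer
function, $\|H\|_\infty=\max_{|z|=1}|H(z)|$. The vector $v_T$ agrees with $v$ on $T$
and vanishes elsewhere. The circle $\T=\mathbb R/2\pi\mathbb Z$ carries the uniform
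probability measure. Constants denoted by $C$ may change between lines and are
absolute unless stated otherwise.

\section{Problem Formulation and Sparse Identification Algorithm}

Let $z$ be the backward shift. The plant is
\begin{equation}\label{plant}
y_{k+1}=a(z)y_k+b(z)u_k+w_{k+1}=\theta^T\varphi_k+w_{k+1},\qquad k\ge0,
\end{equation}
where $a,b$ are real polynomials of degree less than $p$, $\theta=(a,b)\in\mathbb
R^{2p}$, and $\varphi_k=[y_k,\dots,y_{k-p+1},u_k,\dots,u_{k-p+1}]^T$. All signals
vanish for $k\le0$. Every $v\in\mathbb R^{2p}$ is likewise viewed as a pair of
polynomials $(v_a,v_b)$, whose coefficients of $z^t$ are said to be at lag $t$.

A \emph{controller} is a pair of coprime real polynomials $(R,S)$ with $R(0)=1$. Its
order is $\max\{\deg R,\deg S\}$, and it generates the input by
\begin{equation}\label{ctrl}
R(z)u_k=S(z)y_k .
\end{equation}
Put $D_\theta=R-z(aR+bS)$, and let $\eta_k$ solve $D_\theta(z)\eta_k=w_k$ from zero
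initial values. Then
\begin{equation}\label{loop}
y_k=R(z)\eta_k,\qquad u_k=S(z)\eta_k,\qquad v^T\varphi_k=(Rv_a+Sv_b)(z)\eta_k .
\end{equation}
By coprimeness, $Rv_a+Sv_b=0$ if and only if $v$ belongs to
\[
\K=\{(QS,-QR):\ Q\text{ a real polynomial}\}.
\]
Write $\K_p=\K\cap\mathbb R^{2p}$. All plants in $\theta+\K_p$ have the same
$D_\theta$ and produce the same data.

The algorithm of \cite{ZYB} begins by inverting the information matrix, which is
impossible when $\K_p\ne\{0\}$. We use the customary substitute, an adaptive LASSO
\cite{Zou} whose first stage is a LASSO \cite{GBZ}. Fix prior weights
$\nu\in(0,\infty)^{2p}$, which may depend on $p$ and on the controller. Define
\[
\|\beta\|_{1,\nu}=\sum_l\nu(l)|\beta(l)|,\quad
V_N(\beta)=\sum_{k=1}^N(y_{k+1}-\beta^T\varphi_k)^2,\quad
\lambda_N=N^{3/4},\quad\delta_N=\lambda_N/N .
\]

\noindent\textbf{Algorithm}

\noindent\emph{Step 1.} Let $\theta_{N+1}$ minimize
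$V_N(\beta)+\lambda_N\|\beta\|_{1,\nu}$. If there are several minimizers, take any
extreme point of the set of minimizers.

\noindent\emph{Step 2.} Let $\beta_{N+1}$ be any minimizer of
\[
J_{N+1}(\beta)=V_N(\beta)+\lambda_N\sum_{l=1}^{2p}
\frac{|\beta(l)|}{|\theta_{N+1}(l)|+\delta_N}.
\]

As in \cite{ZYB}, \emph{parameter convergence} means that $\beta_{N+1}\to\theta$
a.s. \emph{Set convergence} means that, almost surely,
$\supp\beta_{N+1}=\supp\theta$ for all large $N$. We use two assumptions.
\begin{itemize}
\item[A1)] $\{w_k,\mathcal F_k\}$ is a martingale difference sequence with
$\sup_k\mathbb E[|w_{k+1}|^\gamma|\mathcal F_k]<\infty$ a.s. for some $\gamma>2$,
and $N^{-1}\sum_{k\le N}w_k^2\to\sigma^2>0$ a.s.
\item[A2)] The controller \emph{stabilizes} $\theta$, that is, $D_\theta(z)\ne0$ for
$|z|\le1$.
\end{itemize}

\begin{remark}
By A1) and the martingale strong law, $\sum_{k\le N}w_kw_{k-j}=o(N)$ a.s. for each
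$j\ge1$. By A2), the coefficients of $1/D_\theta$ are summable. Truncating this
series in (\ref{loop}) gives, almost surely,
\begin{equation}\label{gram}
\frac1N\sum_{k=1}^N\varphi_k\varphi_k^T\to\Gamma,\qquad
v^T\Gamma v=\sigma^2\Big\|\frac{Rv_a+Sv_b}{D_\theta}\Big\|^2 .
\end{equation}
In particular $\ker\Gamma=\K_p$. A second use of the strong law gives
$\sum_{k\le N}\varphi_kw_{k+1}=o(\lambda_N)$ a.s.
\end{remark}

\section{Theoretical Properties of the Algorithm without Dither}

\subsection{A Lower Bound for Every Controller}

Put $c_*=\log_2(\pi/e)=0.2088\ldots$

\begin{theorem}\label{T1}
Assume A1). Let $0<c<c_*$, and let $m$ be sufficiently large in terms of $c$ alone.
Suppose that a controller of order at most $m$ stabilizes a plant $\theta_0$. Then
there is $p_0$ with the following property. For all $p\ge p_0$ and all
$\nu\in(0,\infty)^{2p}$, every neighborhood of $\theta_0$ contains a stabilized
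plant $\theta$ such that
\[
\|\theta\|_0\le\|\theta_0\|_0+\frac m{(\log m)^c}
\]
and, when the data come from $\theta$,
\[
\liminf_{N\to\infty}\|\theta_{N+1}-\theta\|>0,\qquad
\liminf_{N\to\infty}\|\beta_{N+1}-\theta\|>0\qquad\text{a.s.}
\]
\end{theorem}

Nothing is assumed about the gain, the poles or the stability margin of the
controller. The proof uses three lemmas. The first reduces convergence to a question
about $\K_p$, in the manner of the null space property \cite{FR}.

\begin{lemma}\label{L1}
Assume A1) and A2).
\begin{itemize}
\item[(i)] If $\theta$ is the only minimizer of $\|\cdot\|_{1,\nu}$ on
$\theta+\K_p$, then set and parameter convergence hold.
\item[(ii)] If $\theta$ is not a minimizer, then almost surely it is a limit point of
neither $\{\theta_{N+1}\}$ nor $\{\beta_{N+1}\}$.
\end{itemize}
\end{lemma}

\emph{Proof:} Fix a path on which the limits in Remark 1 hold. Constants in this
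proof may depend on the path, the system and $\nu$. Decompose vectors as
$\mu=\mu'+\mu''$ with $\mu'\perp\K_p$ and $\mu''\in\K_p$. For large $N$ and all
$\mu$,
\begin{equation}\label{quad}
C^{-1}N\|\mu'\|^2-\lambda_N\|\mu'\|\le V_N(\theta+\mu)-V_N(\theta)
\le CN\|\mu'\|^2+\lambda_N\|\mu'\| .
\end{equation}
Take $\mu=\theta_{N+1}-\theta$. Comparing $\theta_{N+1}$ with $\theta+\mu''$ in Step
1 gives $\mu'=O(\delta_N)$. By (\ref{quad}), both $V_N(\theta_{N+1})$ and
$V_N(\theta)$ are then within $O(\lambda_N\delta_N)$ of $\min V_N$. Comparing
$\theta_{N+1}$ with the points of $\theta+\K_p$ now gives
\begin{equation}\label{near}
\|\theta+\mu''\|_{1,\nu}\le\min_{x\in\theta+\K_p}\|x\|_{1,\nu}+O(\delta_N).
\end{equation}

(i) A convex piecewise linear function grows at least linearly away from a unique
minimizer. Hence (\ref{near}) yields $\theta_{N+1}-\theta=O(\delta_N)$. The weights
in Step 2 are therefore bounded on $T=\supp\theta$ and at least $1/(C\delta_N)$ off
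$T$. No nonzero vector of $\K_p$ is supported in $T$, since near $\theta$ the norm
would be affine along it. Thus $\Gamma$ is positive definite on the coordinates $T$.
Among vectors supported in $T$, the function $J_{N+1}$ has a unique minimizer
$\tilde\beta$ for large $N$, and comparison with $\theta$ gives
$\tilde\beta-\theta=O(\delta_N)$. It follows that
$\nabla V_N(\tilde\beta)=O(\lambda_N)$. This is eventually smaller than the slopes
of the penalty off $T$, which are at least $\lambda_N/(C\delta_N)$. By convexity,
$\tilde\beta$ is the only global minimizer. Its support is $T$ for large $N$.

(ii) By (\ref{near}), the sequence $\theta_{N+1}$ is bounded, and each of its limit
points minimizes the norm on $\theta+\K_p$. So $\theta$ is not one of them. Suppose
that $\beta_{N+1}\to\theta$ along a subsequence. We may assume that along it
$\theta_{N+1}$ has a fixed support $T'$ and tends to some $x\ne\theta$. From
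$J_{N+1}(\beta_{N+1})\le J_{N+1}(\theta_{N+1})$ we obtain
\[
\sum_l\frac{|\beta_{N+1}(l)|}{|\theta_{N+1}(l)|+\delta_N}\le2p+O(\delta_N).
\]
Hence $\theta$ vanishes off $T'$, and $x-\theta$ is a nonzero vector of $\K_p$
supported in $T'$. The criterion of Step 1 at $\theta_{N+1}+t(x-\theta)$ is affine
in $t$ for small $|t|$, and so it is constant. This contradicts the choice of an
extreme point.\hfill$\square$

The second lemma is the main step. It finds a concentrated vector among the common
multiples of any pair of polynomials.

\begin{lemma}\label{L2}
Let $0<c<c_*$, and let $m$ be sufficiently large in terms of $c$. Let $P_1,P_2$ be
real polynomials of degree at most $m$, not both zero. Then there are a real
polynomial $Q$ and a set $T$ of at most $m/(\log m)^c$ coordinates such that
$v=(QP_1,QP_2)$ satisfies $\|v_T\|_1>\|v_{T^c}\|_1$.
\end{lemma}

\emph{Proof:} Put $M=100m$, and let $n$ be the largest integer with
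$2^nn^3\le\log M$. Thus $2^n=(\log m)^{1-o(1)}$. All estimates below are uniform in
$P_1,P_2$.

\emph{1) Frequencies with the same local response.} Consider those of $P_1$, $P_2$
and $P_1-P_2$ that do not vanish identically. Discard $\omega\in\T$ if one of them
has a zero of the form $e^{i(\omega+\zeta/M)}$ with $\zeta\in\mathbb C$,
$|\zeta|<8$. The discarded set has measure at most $3m\cdot16/(2\pi M)<1/2$. After
exchanging $P_1$ and $P_2$ if necessary, we have
$|P_2(e^{i\omega})|\le|P_1(e^{i\omega})|$ on a set $G$ of remaining frequencies of
measure at least $1/4$. In particular $P_1\not\equiv0$. For $\omega\in G$ define
\[
F_\omega(\zeta)=(P_2/P_1)\big(e^{i(\omega+\zeta/M)}\big),\qquad|\zeta|<8 .
\]
This holomorphic function satisfies $|F_\omega(0)|\le1$, and it is either constant
or omits the values $0$ and $1$. Schottky's theorem \cite[Ch.~XII]{Con} bounds every
such function by an absolute constant on $|\zeta|\le4$. Its $j$th Taylor coefficient
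is therefore at most $C4^{-j}$ in modulus.

Round the first $O(n)$ Taylor coefficients to precision $e^{-O(n)}$. This divides
$G$ into $e^{O(n^2)}$ measurable classes, within each of which
\begin{equation}\label{class}
\|F_\omega-F_{\omega'}\|_{C^2[-1,1]}\le4^{-n}.
\end{equation}
Some class $G_0$ has measure $\delta\ge e^{-Cn^2}$.

\emph{2) A cube in one class.} For $(\omega_0,\dots,\omega_n)\in\T^{n+1}$, let
$\Omega$ be the family of $2^n$ points $\omega_0+\sum_{j\in I}\omega_j$,
$I\subset\{1,\dots,n\}$. We use the standard count of Hilbert cubes
\cite[Ch.~11]{TV}. By $n$ applications of the Cauchy--Schwarz inequality, the tuples
with $\Omega\subset G_0$ have measure at least $\delta^{2^n}\ge M^{-C/n}$. On the
other hand, the condition
\begin{equation}\label{nonres}
\operatorname{dist}\Big(\sum_{j=1}^nl_j\omega_j,\,2\pi\mathbb Z\Big)\ge M^{-1/2}
\quad\text{for all }l\in\mathbb Z^n\text{ with }0<\max_j|l_j|\le32^n
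\end{equation}
fails on a set of measure at most $(2\cdot32^n+1)^nM^{-1/2}=M^{-1/2+o(1)}$. We can
thus fix a tuple satisfying both $\Omega\subset G_0$ and (\ref{nonres}). For
$t\in\mathbb Z$ put
\[
h(t)=\sum_{\vartheta\in\Omega}e^{-it\vartheta},\qquad\text{so that}\qquad
|h(t)|=\prod_{j=1}^n|1+e^{it\omega_j}| .
\]

\emph{3) Moments of $h$.} Let $\Lambda(\alpha)=\int_\T|1+e^{ix}|^\alpha$. By
Jensen's inequality, $\Lambda(\alpha)\ge1$. Suppose that $1/2\le\alpha\le1$, and that
$W\ge0$ is a function on $\mathbb R$ whose integral and total variation are $O(1)$.
We claim that
\begin{equation}\label{mom}
\frac1M\sum_{t\in\mathbb Z}W(t/M)|h(t)|^\alpha
=\Lambda(\alpha)^n\int_{\mathbb R}W+O(2^{-n}).
\end{equation}
The function $\prod_j|1+e^{ix_j}|^\alpha$ on $\T^n$ is bounded by $2^n$. In each
variable it is H\"older continuous with exponent $1/2$ and constant $C2^n$. Its
Fej\'er mean of degree $32^n$ in each variable approximates it uniformly within
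$Cn2^n32^{-n/2}=O(2^{-n})$. Insert this mean in (\ref{mom}). The constant term gives
the main term, with an error $O(2^n/M)$. By summation by parts and (\ref{nonres}),
each of the other $M^{o(1)}$ terms contributes $O(2^nM^{-1/2})$. This proves the
claim.

\emph{4) A test vector.} For $\psi\in C^2(\mathbb R)$ supported in $[-1,1]$, write
$\check\psi(\tau)=\frac1{2\pi}\int\psi(\zeta)e^{-i\zeta\tau}d\zeta$. Two
integrations by parts give
\begin{equation}\label{decay}
|\check\psi(\tau)|+|\check\psi'(\tau)|\le C\|\psi\|_{C^2}/(1+\tau^2).
\end{equation}
Fix a smooth $\phi$ with compact support in $(-1,1)$ and $\int|\check\phi|=1$. On
$\T$ define
\[
x_1(\omega)=\sum_{\vartheta\in\Omega}\phi(M(\omega-\vartheta)),\qquad
x_2(\omega)=\sum_{\vartheta\in\Omega}(\phi F_\vartheta)(M(\omega-\vartheta)),
\]
where $\omega-\vartheta$ is taken in $(-\pi,\pi]$. Then $(x_1,x_2)=(qP_1,qP_2)$,
where $q=x_1/P_1$ is smooth because $P_1$ has no zero on the support of $x_1$.

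The $t$th Fourier coefficient of $x_1$ is $\hat x_1(t)=M^{-1}\check\phi(t/M)h(t)$.
With $\psi=\phi F_{\omega_0}$, the estimates (\ref{class}) and (\ref{decay}) give
\[
\sum_t\big|\hat x_2(t)-M^{-1}\check\psi(t/M)h(t)\big|\le C2^n4^{-n}.
\]
Put $W=|\check\phi|+|\check\psi|$, and call $|\hat x_1(t)|+|\hat x_2(t)|$ the mass at
$t$. This mass equals $M^{-1}W(t/M)|h(t)|$, up to errors whose moduli sum to
$O(2^{-n})$. We have $\int W\ge1$, and by (\ref{decay}) the integral and the
variation of $W$ are $O(1)$. Also, $\int_{|\tau|>\tau_0}W\le1/10$ for an absolute
constant $\tau_0$. By (\ref{mom}), the total mass is at least $\Lambda(1)^n-o(1)$.

\emph{5) Concentration.} From $\int_0^{\pi/2}\cos x\,\log\cos x\,dx=\log2-1$ we find
\[
\Lambda(1)=4/\pi,\qquad\Lambda'(1)/\Lambda(1)=\log(4/e).
\]
Choose $c<c'<c_*$ and put $\kappa=2^{c'}\Lambda(1)$, so that $\kappa<4/e$. Then
$\kappa^{1-\alpha}\Lambda(\alpha)<\Lambda(1)$ for some fixed $\alpha\in(1/2,1)$.
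Define
\[
T_0=\{t:\ |t|\le\tau_0M,\ |h(t)|\ge\kappa^n\}.
\]
Markov's inequality and (\ref{mom}), applied to the indicator of
$[-\tau_0,\tau_0]$, give
\[
|T_0|\le CM(\Lambda(1)/\kappa)^n=CM2^{-c'n}\le\frac m{2(\log m)^c}
\]
for large $m$. Where $|h|<\kappa^n$ we have $|h|\le\kappa^{(1-\alpha)n}|h|^\alpha$.
By (\ref{mom}) again, the mass outside $T_0$ is at most
\[
\tfrac1{10}\Lambda(1)^n+C\big(\kappa^{1-\alpha}\Lambda(\alpha)\big)^n+o(1)
=\big(\tfrac1{10}+o(1)\big)\Lambda(1)^n .
\]
Thus the $2|T_0|$ coordinates with lags in $T_0$ carry more than half of the mass.

The Fourier series of $q$ converges absolutely, so this strict inequality persists
when $q$ is replaced by a long partial sum. Multiplication by a power of $z$ turns
the partial sum into a complex polynomial $Q_1$ and shifts $T_0$. Finally, take
$Q=\operatorname{Re}(e^{i\chi}Q_1)$, coefficient by coefficient. Since $P_1,P_2$ are
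real, averaging over $\chi\in\T$ multiplies the modulus of every entry of
$(Q_1P_1,Q_1P_2)$ by $2/\pi$. Some $\chi$ therefore preserves the
inequality.\hfill$\square$

The third lemma passes from equal weights to arbitrary ones. We treat exponential
weights by rescaling $z$ and then combine the resulting inequalities. A related
local-to-global principle for polynomial modules appears in \cite{EMT}.

\begin{lemma}\label{L3}
Let $c,m$ be as in Lemma~\ref{L2}, with $m/(\log m)^c\ge4$. For every controller of
order at most $m$ there is a finite list of pairs $(v,T)$, with $v\in\K$ and
$|T|\le m/(\log m)^c$, such that for all positive weights $\nu$ some pair in the list
satisfies $\|v_T\|_{1,\nu}>\|v_{T^c}\|_{1,\nu}$.
\end{lemma}

\emph{Proof:} If $S=0$, then $R=1$ and $v=(0,-1)$ suffices. Let $S\ne0$. To each
admissible pair $(v,T)$ attach the pair of polynomials $g=(g_a,g_b)$ with entries
$|v(l)|$ for $l\in T$ and $-|v(l)|$ for $l\notin T$. Then
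$\nu^Tg=\|v_T\|_{1,\nu}-\|v_{T^c}\|_{1,\nu}$. Let $\mathcal C$ be the cone of finite
nonnegative combinations of these $g$. Since $z\K\subset\K$, the cone is closed under
multiplication by polynomials with nonnegative coefficients.

It suffices to find a nonzero element of $\mathcal C$ with nonnegative coefficients.
Such an element has a positive inner product with every $\nu$, and so does one of
the finitely many generators of which it is composed. Inequalities between pairs are
meant componentwise.

For each $\rho>0$, some $g\in\mathcal C$ has $g(\rho)>0$. Otherwise, separation in
$\mathbb R^2$ gives $\alpha_1,\alpha_2\ge0$, not both zero, such that
$\alpha_1g_a(\rho)+\alpha_2g_b(\rho)\le0$ on $\mathcal C$. Apply Lemma~\ref{L2} to
$P_1(z)=\alpha_1S(\rho z)$ and $P_2(z)=\alpha_2R(\rho z)$, obtaining $Q$ and $T$. The
generator attached to $v=Q(z/\rho)(S,-R)$ and $T$ violates this inequality.

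Next take $v=(S,-R)$, and let $T$ consist of the lowest and highest nonzero
coefficients of each component. The attached generator $g^0$ is positive for $\rho$
near $0$ and near $\infty$. By compactness there are $g^1,\dots,g^r\in\mathcal C$ and
continuous functions $f_j\ge0$, compactly supported in $(0,\infty)$, such that
\[
U=g^0+\sum_{j=1}^rf_jg^j>0\qquad\text{on }(0,\infty).
\]
Put $\chi(\rho)=\rho^\ell/(1+\rho)^{2\ell}$, with $\ell$ so large that all the
componentwise ratios $\chi g^j/U$ are bounded on $(0,\infty)$. Approximate
$f_j/\chi$ uniformly by its Bernstein polynomial $B_j$ in the variable
$\rho/(1+\rho)\in[0,1]$. For a close enough approximation,
$g^0+\sum_j\chi B_jg^j\ge U/2$. Each $\chi B_j$ is a polynomial with nonnegative
coefficients divided by a power of $1+\rho$. Clearing denominators gives an element
$g\in\mathcal C$ that is positive on $(0,\infty)$.

By P\'olya's theorem \cite[Thm.~56]{HLP}, a real polynomial that is positive on
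$(0,\infty)$ has nonnegative coefficients after multiplication by any sufficiently
high power of $1+z$. Applying this to both components of $g$ gives the required
element.\hfill$\square$

\emph{Proof of Theorem~\ref{T1}:} Multiply the vectors of Lemma~\ref{L3} by a common
power of $z$, and shift the sets $T$ accordingly, so that they lie beyond the support
of $\theta_0$. The conclusion of that lemma still holds, since the weights are
arbitrary. Let $p_0$ exceed all the resulting degrees. Given $\nu$, choose $(v,T)$
from the list with $\|v_T\|_{1,\nu}>\|v_{T^c}\|_{1,\nu}$, and put
$\theta=\theta_0+\tau v_T$. For small $\tau>0$ this plant is stabilized, and it has
the stated sparsity. The vector $\theta-\tau v=\theta_0-\tau v_{T^c}$ lies in
$\theta+\K_p$ and has a smaller weighted norm. Lemma~\ref{L1}(ii) completes the
proof.\hfill$\square$

\begin{remark}
The failure of Step 1 does not depend on the tuning. For any $\lambda_N>0$, the
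estimate $\theta_{N+1}$ minimizes $\|\cdot\|_{1,\nu}$ on its own coset of $\K_p$. The
vectors with this property form a closed set that does not contain $\theta$.
\end{remark}

\subsection{Set and Parameter Convergence at Nearly Linear Order}

Let $(R_0,S_0)$ be any nominal controller, with closed-loop polynomial $D^0_\theta$.
Fix real polynomials $X,Y$ such that $XR_0+YS_0=1$. We insert a filter $H$ with gain
$\varepsilon$ by setting
\begin{equation}\label{pert}
R=R_0-\varepsilon YH,\qquad S=S_0+\varepsilon XH .
\end{equation}

\begin{theorem}\label{T2}
Assume A1). There is $C_0\ge1$, depending only on $R_0,S_0,X,Y$, with the following
property. Let $d\ge1$, $0<\varepsilon\le1$ and $s=64C_0^2d/\varepsilon^2$. Then there
are an integer $L\le Cs\log s\,(\log\log s)^5$ and a real polynomial $H$, with
$\deg H<L$ and $\|H\|_\infty\le1$, such that (\ref{pert}) is a controller and the
following statements hold for every $p$.
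\begin{itemize}
\item[(i)] It stabilizes each plant that is stabilized by $(R_0,S_0)$ and satisfies
\[
\varepsilon\,\big\|\big((1-za)Y+zbX\big)/D_\theta^0\big\|_\infty<1 .
\]
\item[(ii)] With $\nu\equiv1$, set and parameter convergence hold for each stabilized
plant that has at most $d$ nonzero coefficients in any $L$ consecutive lags. This
includes all stabilized plants with $\|\theta\|_0\le d$.
\item[(iii)] For each stabilized plant and all $v\in\mathbb R^{2p}$,
\[
\|v\|\le\frac{\|v\|_1}{8\sqrt d}
+\frac{C_0\|D_\theta\|_\infty}{\varepsilon\sigma}\sqrt{v^T\Gamma v}.
\]
\end{itemize}
\end{theorem}

Part (iii) shows that the information in sparse directions does not fade as the lags
grow. If $|T|\le d$ and $\|v_{T^c}\|_1\le3\|v_T\|_1$, it gives
$v^T\Gamma v\ge\varepsilon^2\sigma^2\|v\|^2/(2C_0\|D_\theta\|_\infty)^2$, although
$\Gamma$ is singular for large $p$. To construct $H$ we need one known inequality.

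\begin{lemma}[{\cite[Theorem 1 and proof of Proposition 1]{GMPT}}]\label{L4}
Let $E$ be a Banach space in which
$\|\frac{x+x'}2\|_E^2+\varrho^{-2}\|\frac{x-x'}2\|_E^2
\le\frac12(\|x\|_E^2+\|x'\|_E^2)$ for all $x,x'$. Let $T_2(E^*)$ be the type 2
constant of its dual. For $M\ge2$, functionals $f_1,\dots,f_M\in E^*$ and independent
uniform signs $\xi_j$,
\[
\mathbb E\sup_{\|x\|_E\le1}\Big|\sum_j\xi_j|f_j(x)|^2\Big|
\le C\varrho^4T_2(E^*)\sqrt{\log M}\,\max_j\|f_j\|_{E^*}
\sup_{\|x\|_E\le1}\Big(\sum_j|f_j(x)|^2\Big)^{1/2}.
\]
If $E=\mathbb C^n$ with $\|x\|_E^2=\|x\|_2^2+t\|x\|_r^2$, where $t>0$ and $1<r<2$,
one may take $\varrho^4T_2(E^*)\le Cq^{5/2}$ with $q=r/(r-1)$.
\end{lemma}

Given $L$, divide $\mathbb Z$ into consecutive blocks $B$ of length $L$. For $j=1,2$
put $\|x\|_{[j]}=(\sum_B\|x_B\|_2^j)^{1/j}$. Thus $\|x\|_{[2]}=\|x\|_2$, and a shift
increases $\|x\|_{[1]}$ by a factor of at most two.

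\begin{lemma}\label{L5}
For $s\ge16$ there are $L\le Cs\log s\,(\log\log s)^5$ and a real polynomial $H$,
with $H(0)=0$, $\deg H<L$ and $\|H\|_\infty\le1$, such that any real polynomials
$x,x',e$ with $Hx=x'+e$ satisfy
\begin{equation}\label{kashin}
\|x\|_{[j]}\le s^{-1/2}\big(\|x\|_1+\|x'\|_1\big)+14\|e\|_{[j]},\qquad j=1,2 .
\end{equation}
\end{lemma}

\emph{Proof:} \emph{1) The filter.} Let $M=\lceil C_2s\log s\,(\log\log s)^5\rceil$,
where $C_2$ is a large absolute constant. Take independent uniform signs
$\xi_l,\xi'_l$. For $|\omega|\le\pi$ put
\[
H_0(\omega)=\xi_{\lfloor M|\omega|/\pi+1/2\rfloor}\cos M\omega
+i\,\xi'_{\lfloor M|\omega|/\pi\rfloor}\sin M\omega .
\]
This is the waveform of minimum-shift keying, used as a frequency response. Each sign
changes only where the factor it multiplies vanishes. Hence $H_0$ is $M$-Lipschitz on
$\T$. Moreover $|H_0|=1$ and $H_0(-\omega)=\overline{H_0(\omega)}$.

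Convolve $H_0$ with a Jackson kernel of degree less than $C_1M$. This kernel is even
and nonnegative, with mean one and first absolute moment $O(1/(C_1M))$. The result
$H_1$ has real Fourier coefficients. For a large absolute integer $C_1\ge2$ it
satisfies $0\le1-|H_1|^2\le1/64$. Put $L=2C_1M$ and
$H(e^{i\omega})=e^{iL\omega/2}H_1(\omega)$.

\emph{2) A bilinear bound.} Write $[x]=\|x\|_2+s^{-1/2}\|x\|_1$. Let $\mathcal B$ be
the set of complex polynomials of degree less than $3L$ with $[x]\le1$, and define
\[
Z(f)=\sup_{x,x'\in\mathcal B}\Big|\int_\T f(\omega)\,x(e^{i\omega})\,
\overline{x'(e^{i\omega})}\Big| .
\]
The set $\mathcal B$ is invariant under rotations of the variable, so
$Z(H_1)\le Z(H_0)$. Split $H_0$ into its real and imaginary parts on each half
circle. For each of these four real functions $f$, polarization gives
$Z(f)\le2\sup_{\mathcal B}|\int_\T f|x|^2|$. Group the points of the half circle into
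progressions of $M$ points with step $\pi/M$. On almost every progression, the values
of $f$ are independent signs times a common number of modulus at most one. By
rotation invariance,
\[
\mathbb EZ(H_0)\le\frac CM\,\mathbb E\sup_{x\in\mathcal B}
\Big|\sum_{l=0}^{M-1}\xi_l\,|x(e^{il\pi/M})|^2\Big| .
\]

We apply Lemma~\ref{L4} with $q=\log(3L/s)>2$, $r=q/(q-1)$ and
$\|x\|_E^2=\|x\|_2^2+s^{1-2/r}\|x\|_r^2$. By H\"older's inequality,
$\|x\|_E^2\le2$ on $\mathcal B$, and
\[
|x(e^{i\omega})|\le(3L)^{1/q}\|x\|_r\le\sqrt s\,(3L/s)^{1/q}\|x\|_E
\le3\sqrt s\,\|x\|_E .
\]
Parseval's identity on the $2M$th roots of unity gives
$\sum_l|x(e^{il\pi/M})|^2\le3L\|x\|_2^2$. Therefore
\[
\mathbb EZ(H_0)\le C\Big(\frac{s\log M\,\log^5(3L/s)}M\Big)^{1/2}
\le\frac{C(\log C_2)^3}{\sqrt{C_2}}\le\frac1{400}
\]
if $C_2$ is large enough. Fix signs for which $Z(H_0)\le1/400$.

\emph{3) Summation over blocks.} Let $B^+$ be the union of a block $B$ and its two
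neighbors. Both $Hx_B$ and $(1-|H|^2)x_B$ are supported in $B^+$, where $|H|^2$
stands for $H(z)H(1/z)$. The sequences $x_B$ and $z^{-L/2}x'_{B^+}$ lie in a common
window of length $3L$, so the bound on $Z(H_1)$ applies to them. Hence
\begin{align*}
\|x_B\|^2&=\langle x'+e,Hx_B\rangle+\langle x,(1-|H|^2)x_B\rangle\\
&\le\tfrac1{400}[x'_{B^+}][x_B]+\|e_{B^+}\|\,\|x_B\|
+\tfrac1{64}\|x_{B^+}\|\,\|x_B\| .
\end{align*}
Taking square roots and using the arithmetic--geometric mean inequality, we get
\[
\|x_B\|\le\tfrac1{40}\big([x'_{B^+}]+[x_B]\big)+2\|e_{B^+}\|+\tfrac18\|x_B\|
+\tfrac1{16}\big(\|x_{B^+}\|+\|x_B\|\big).
\]
The restriction of $Hx$ to a block depends on only two blocks of $x$, so
\begin{equation}\label{two}
\|Hx\|_{[j]}\le2\|x\|_{[j]} .
\end{equation}
In particular $\|x'\|_{[j]}\le2\|x\|_{[j]}+\|e\|_{[j]}$. Taking the $\ell_j$ norm
over blocks gives
\[
\|x\|_{[j]}\le\tfrac{22}{40}\|x\|_{[j]}
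+\tfrac3{40}s^{-1/2}\big(\|x\|_1+\|x'\|_1\big)+\tfrac{243}{40}\|e\|_{[j]},
\]
which implies (\ref{kashin}).\hfill$\square$

\emph{Proof of Theorem~\ref{T2}:} Take $H$ from Lemma~\ref{L5}. Then $XR+YS=1$ and
$R(0)=1$, so (\ref{pert}) is a controller. Part (i) follows from the maximum
principle and the identity
$D_\theta=D^0_\theta-\varepsilon H\big((1-za)Y+zbX\big)$.

For a pair $v=(v_a,v_b)$ put $\|v\|_{[j]}=\|v_a\|_{[j]}+\|v_b\|_{[j]}$ and
\[
Q=Yv_a-Xv_b,\qquad P=R_0v_a+S_0v_b,\qquad\Delta=Rv_a+Sv_b .
\]
Direct substitution gives
\[
\varepsilon HQ=P-\Delta,\qquad v=Q\,(S_0,-R_0)+P\,(X,Y).
\]
Using (\ref{two}), we obtain a constant $C'$, depending only on $R_0,S_0,X,Y$, with
\[
\|Q\|_1+\|P\|_1\le C'\|v\|_1,\qquad
\|v\|_{[j]}\le C'\big(\|Q\|_{[j]}+\|\Delta\|_{[j]}\big).
\]
Apply (\ref{kashin}) with $x=Q$, $x'=P/\varepsilon$ and $e=-\Delta/\varepsilon$. For
a constant $C_0\ge1$ depending only on $C'$, this yields
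\begin{equation}\label{main}
\|v\|_{[j]}\le\frac{C_0}\varepsilon\big(s^{-1/2}\|v\|_1+\|\Delta\|_{[j]}\big)
=\frac{\|v\|_1}{8\sqrt d}+\frac{C_0}\varepsilon\|\Delta\|_{[j]} .
\end{equation}

Let $\theta$ be as in (ii), let $T=\supp\theta$, and let $v\in\K_p$. Then $\Delta=0$.
The Cauchy--Schwarz inequality on each block and (\ref{main}) give
$\|v_T\|_1\le\sqrt d\,\|v\|_{[1]}\le\|v\|_1/8$. Hence
$\|\theta+v\|_1\ge\|\theta\|_1+\frac34\|v\|_1$, and Lemma~\ref{L1}(i) proves (ii).
Finally, (\ref{gram}) gives
$\sigma\|\Delta\|\le\|D_\theta\|_\infty\sqrt{v^T\Gamma v}$. Together with
(\ref{main}) for $j=2$, this proves (iii).\hfill$\square$

\subsection{Comparison with Excitation and Informativity Conditions}

Table~\ref{tab} lists what each method requires of the controller in the absence of
dither. The first two rows need a nonsingular information matrix. By (\ref{gram})
this means $\K_p=\{0\}$, or equivalently $m\ge p$. The last two rows are
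Proposition~\ref{P1} below. In those rows one controller serves for every $p$.

\begin{table}[htbp]
\caption{Controller Order Required without Dither}\label{tab}
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Necessary & Sufficient\\ \hline
Prediction error identification \cite{GBBM} & $p$ & $p$\\
Sparse identification under (\ref{zyb}) \cite{ZYB} & $p$ & $p$\\
Exhaustive search over supports & $d$ & $d$\\
Algorithm of Section II & $d(\log d)^{c_*-o(1)}$ &
$Cd\log d\,(\log\log d)^5$\\ \hline
\end{tabular}
\end{table}

\section{Application to the Least Order of a Stable Controller}

Call a plant $d$-sparse if $\|\theta\|_0\le d$. A controller that stabilizes no such
plant identifies all of them vacuously. To exclude this, we consider \emph{stable}
controllers, for which $R(z)\ne0$ on $|z|\le1$. These stabilize $\theta=0$.

Let $m_0(d)$ be the least order of a stable controller under which, for every $p$,
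some estimator is strongly consistent at all stabilized $d$-sparse plants. Define
$m_1(d)$ in the same way, with the estimator restricted to the algorithm of Section
II and the weights $\nu$ chosen freely for each $p$.

\begin{proposition}\label{P1}
Assume A1). Then $m_0(d)=d$ for all $d\ge1$. For every $0<c<c_*$ and all sufficiently
large $d$,
\[
d(\log d)^c\le m_1(d)\le Cd\log d\,(\log\log d)^5 .
\]
In particular, $m_1(d)/m_0(d)\to\infty$.
\end{proposition}

\emph{Proof:} Suppose that a stable controller has order less than $d$. The plants
$\tau(S,0)$ and $\tau(0,R)$ are distinct and $d$-sparse, and they are stabilized for
small $\tau>0$. Their difference lies in $\K$, so they produce the same data. Thus
$m_0(d)\ge d$.

Conversely, take $R=(1-z/2)^d$ and $S=(1-z)^d$. By Descartes' rule of signs, a
nonzero multiple of either polynomial has at least $d+1$ terms. So every nonzero
vector of $\K$ has at least $2d+2$ nonzero entries, and $\Gamma$ is positive definite
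on every set of at most $2d$ coordinates. By (\ref{quad}), a minimizer of $V_N$ over
$d$-sparse vectors is within $O(\delta_N)$ of $\theta$. Thus $m_0(d)\le d$.

For the lower bound on $m_1(d)$, apply Theorem~\ref{T1} with $\theta_0=0$ and
$m=\lfloor d(\log d)^c\rfloor$, noting that $m/(\log m)^c\le d$. For the upper bound,
apply Theorem~\ref{T2} with $(R_0,S_0)=(X,Y)=(1,0)$ and
$\varepsilon=1$.\hfill$\square$

\begin{remark}
The space $\K$ is a real convolutional code of rate $1/2$. The evaluation of $m_0(d)$
is the counterpart of the generalized Singleton bound for such codes and of its
attainability \cite{RS}.
\end{remark}

\section{Example}

The bounds above concern the worst arrangement of the nonzero coefficients. An exact
calculation shows how much the arrangement matters. Consider the first-order
controller
\[
u_k+\tfrac12u_{k-1}=y_k-\tfrac12y_{k-1}.
\]
If $Q=\sum_tq_tz^t$, the entries of $v=(QS,-QR)$ at lag $t$ have moduli
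$|q_t\mp q_{t-1}/2|$, whose sum is $\max\{2|q_t|,|q_{t-1}|\}$. The lags $t-1,t,t+1$
together contribute at least $3|q_t|+2|q_{t-1}|$ to $\|v\|_1$. This is at least three
times either entry at lag $t$.

Suppose that any two nonzero coefficients of a stabilized plant are at least three
lags apart, and let $T$ be its support. Then $\|v_T\|_1\le\|v\|_1/3$ on $\K$. By
Lemma~\ref{L1}(i), the algorithm with $\nu\equiv1$ has set and parameter convergence,
however many coefficients there are. Yet $\lambda_{\min}(N)=0$ for all $N$ as soon as
$p\ge2$. Under the same controller, no estimator can distinguish the $2$-sparse
plants $\tau(1-z/2,\,0)$ and $\tau(0,\,1+z/2)$.

\section{Concluding Remarks}

Without dither, the controller order needed to identify sparse ARX systems depends on
the sparsity and not on the lags. It is exactly $d$ for exhaustive search. For $L_1$
regularization, with arbitrary prior weights and an adaptive second step, it is
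larger by a factor between $(\log d)^{c_*-o(1)}$ and $(\log d)^{1+o(1)}$.

The exact exponent remains open. Our value $c_*$ measures the concentration of a sum
of characters over a cube. Long arithmetic progressions would be more concentrated,
but the progressions guaranteed by known bounds in Szemer\'edi's theorem are too short
for this argument. The results are also asymptotic: the constants are large, $p_0$ is
not explicit, and the filter is chosen at random. An explicit filter of nearly linear
order would be useful in practice.

\end{document}
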